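# Tracking Influential Nodes under Arbitrary Lifetimes with the Optimal Streaming Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence of influence in a network goes stale, and it does so at different speeds. Zhao, Shang, Wang, Lui and Zhang modeled this by giving every interaction its own lifetime, at most $L$. For tracking $k$ influential nodes, they gave ratio $1/2-\epsilon$ at a cost proportional to $L$, and ratio $1/3-\epsilon$ without that cost. We show that the drop to $1/3$ is avoidable. Our algorithm, BridgeTree, maintains a $(1/2-\epsilon)$-approximation for every weighted coverage objective under arbitrary lifetimes. It is deterministic and reads the stream once. For fixed $\epsilon$, its memory is within a polylogarithmic factor of $k$, and it makes polylogarithmically many oracle calls per item in the worst case. A known lower bound shows that $1/2$ is optimal for such algorithms. We apply the method to reachability in time-decaying networks and extend it to unbounded lifetimes.

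## I. Introduction

Posts, products and rumors spread through interactions between users. Influence maximization asks for $k$ users whose combined reach is largest [3]. Since interactions lose relevance with age, the answer has to be revised continually. In the *time-decaying dynamic interaction network* (TDN) model of Zhao et al. [1], each interaction arrives with a lifetime of at most $L$ and disappears when that lifetime ends.

**Arbitrary lifetime challenge.** If nothing expires, a threshold algorithm attains ratio $1/2-\epsilon$ in small memory [4], and this is optimal [5]. BasicReduction [1] keeps this ratio by running one copy for each of the next $L$ time steps. The main algorithm of [1], HistApprox, keeps few copies and has a stated ratio of $1/3-\epsilon$. It also retains all unexpired data, which it rereads when it creates a copy. The variant that drops this data is a heuristic [2]. Even when all lifetimes are equal, $1/3-\epsilon$ is the best published ratio we know of with memory nearly linear in $k$ [6].

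**Present work: separating solutions from certificates.** The set built by a threshold algorithm is both a solution and a certificate that the rejected items were of little use. Expiration separates these roles. A solution for time $a$ remains usable at *earlier* times, while a certificate for time $a$ remains valid at *later* times. We therefore serve a whole interval of times by pairing earlier certificates with later solutions.

Two ingredients keep the loss from this pairing small.

- *A quadratic potential.* It ties a distribution over certificates to a distribution over solutions, and accepting an item never decreases it.
- *Heavy-tailed averaging.* Among $(1/\delta)^{O(1/\epsilon)}$ copies, some average of earlier certificates and some average of later solutions lose only $O(\delta)$ in potential. Since this count is polynomial in $1/\delta$, we can afford to repeat the pairing over $\log L$ levels.

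**Contributions.** Let $\Delta$ bound the ratio between the values of single items.

- We give a deterministic one-pass $(1/2-\epsilon)$-approximation for coverage objectives with arbitrary lifetimes. Its total memory is $k(\epsilon^{-1}\log 2L)^{O(1/\epsilon)}\log(2k\Delta)$ (Theorem 4).
- We obtain ratio $1/2-\epsilon$ for the tracking problem of [1], with polylogarithmic overhead in place of the factor $L$ (Theorem 5).
- For unbounded lifetimes, we obtain the same ratio with memory $(k/\epsilon)^{O(1/\epsilon)}\log 2\Delta$ (Theorem 6).

**Table I.** Guarantees on coverage streams for fixed $\epsilon$. Here $\tilde O$ hides factors polylogarithmic in $k$, $L$ and $\Delta$.

| Method | Lifetimes | Ratio | Total memory |
|---|---|---|---|
| One copy per time step [1], [2] | arbitrary | $1/2-\epsilon$ | $\tilde O(kL)$ |
| HistApprox [1], [2] | arbitrary | $1/3-\epsilon$ | all alive items |
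| Fully dynamic [9], [10] | arbitrary | $1/2-\epsilon$ | all alive items |
| Smooth histogram [6] | equal | $1/3-\epsilon$ | $\tilde O(k)$ |
| **Theorem 4** | arbitrary | $1/2-\epsilon$ | $\tilde O(k)$ |
| **Theorem 6** | arbitrary, unbounded | $1/2-\epsilon$ | $\mathrm{poly}(k)\log2\Delta$ |

## II. Preliminaries and Problem Formulation

### A. Time-Decaying Networks

Time is discrete. An object that arrives at time $\tau$ with lifetime $l\in\{1,\dots,L\}$ has *deadline* $\tau+l-1$. It is *alive* from its arrival through its deadline.

In a TDN, the objects are directed edges on a set of $n\ge2$ nodes. The edges alive at time $t$ and their endpoints form the graph $G_t=(V_t,E_t)$. The *spread* $f_t(S)$ is the number of nodes reachable from $S\subseteq V_t$ in $G_t$, including $S$ itself.

### B. Time-Decaying Coverage Streams

**Definition 1.** Let $\Omega$ be a finite set with nonnegative weights $\mu$. In a *coverage stream*, each item $e$ has a deadline $d_e$ and a *footprint* $C(e)\subseteq\Omega$. A set $S$ of items has footprint $C(S)=\bigcup_{e\in S}C(e)$ and value $f(S)=\mu(C(S))$.

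**Example 1.** An item may be a post whose footprint is its audience. Expected spread in the independent cascade and linear threshold models is also a coverage function [3]. There $\Omega$ consists of pairs of a live-edge graph and a node, weighted by the probability of the graph.

An algorithm may ask an oracle for $f(S)$ when it holds all items of $S$, expired or not. An item, a time or a number occupies one word, and arithmetic has unit cost.

For functions on $\Omega$, we write $\langle x,x'\rangle=\sum_u\mu(u)x(u)x'(u)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=\sum_u\mu(u)|x(u)|$. Footprints need not be visible to the algorithm, because

$$\langle \mathbf 1_{C(A)},\mathbf 1_{C(B)}\rangle=f(A)+f(B)-f(A\cup B).\tag{1}$$

### C. Problem Formulation

**Problem 1** ([1]). Given access to $G_t$, report at each time $t$ at most $k$ nodes that maximize $f_t$.

**Problem 2** (the coverage case of [2]). Read a coverage stream once, where $1\le f(\{e\})\le\Delta$ for a known $\Delta$. At each time $t$, report at most $k$ alive items that maximize $f$.

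In both problems, $\mathrm{OPT}_t$ denotes the optimal value. We solve Problem 2 first and then reduce Problem 1 to it.

**Remark.** Feldman et al. [5, Theorems 1.3 and 1.4] prove the following for each $\epsilon>0$ and sufficiently large $k$. A one-pass algorithm with ratio $1/2+\epsilon$ needs $\Omega(\epsilon\ell/k^3)$ bits on insertion-only streams of $\ell$ items, even if it is randomized and the objective is a coverage function. Giving every item lifetime $\ell$ shows that $1/2$ is also the limit for small-memory algorithms under expiration.

## III. A Basic Approach

We first design a state that handles one query time. We then show how many such states yield one that handles an interval of times. All proofs follow the references.

Fix $0<\epsilon\le1/8$ and a guess $v$ of the optimum, and scale $\mu$ so that $v=1$. An integer $H\ge1$, chosen later, limits how often states are recombined. Put

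$$\theta=\frac1{2k},\qquad \beta=\frac12-2\epsilon,\qquad \eta=\frac{\epsilon^2}{H},\qquad \delta=\frac{\eta}{14},\qquad R=\left\lceil\frac{2H^2}{\delta^2}\right\rceil .$$

The letter $K$ stands for a bound of the form $(H/\epsilon)^{O(1/\epsilon)}$.

### A. PairSieve: Serving a Single Time

A *state* is of one of two kinds.

- A *finished* state is a set $Y$ of at most $k$ items with $f(Y)\ge\beta$.
- A *running* state consists of a counter $s$, certificates $Z_1,\dots,Z_R$ and solutions $Y_1,\dots,Y_R$. Each of these sets has at most $s$ items, and every $f(Y_i)<\beta$.

The *empty* state is the running state with $s=0$. For a running state, define

$$z=\frac1R\sum_i\mathbf 1_{C(Z_i)},\qquad y=\frac1R\sum_i\mathbf 1_{C(Y_i)}.$$

Its potential is

$$P(z,y)=2\epsilon\|y\|_1-2\epsilon(1-2\epsilon)\|z\|_1-Q(z,y),$$

where $Q(z,y)=\|y-(1-\epsilon)z\|^2+\epsilon^2\|z\|^2$.

**Definition 2.** Let $0\le j\le H$. A finished state *serves time $a$ with rank $j$* if all its items have deadline at least $a$. A running state does so if the following hold.

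- **C1.** Every item of every $Y_i$ has deadline at least $a$.
- **C2.** $P(z,y)\ge-j\eta$.
- **C3.** $\|z\|_1\ge\theta s-j\eta$.
- **C4.** $\mu\big(C(Z_i)\setminus\{u:y(u)=1\}\big)\le j$ for every $i$.
- **C5.** Let $O$ be any set of items received so far with deadlines at least $a$. If $\varphi:\Omega\to[0,1]$ vanishes outside $C(O)$ and $\|\varphi\|_1\le1$, then $\langle\varphi,1-z\rangle\le\theta|O|+j\eta$.

Raising the rank only weakens these conditions. Items are processed by an averaged form of the threshold rule of [4].

**Algorithm 1: PairSieve$(X,e)$**, which *feeds* item $e$ to state $X$.

1. If $X$ is finished, or if $\frac1R\sum_i\big(f(Z_i\cup\{e\})-f(Z_i)\big)<\theta$, return $X$ unchanged.
2. Add $e$ to every $Z_i$ and every $Y_i$, and increase $s$ by one.
3. If some $f(Y_i)\ge\beta$, return the finished state $Y_i$. Otherwise return the updated state.

**Theorem 1.** *Let $X$ serve time $a$ with rank $j$.*

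*(i) If $X$ is running, then $\|z\|_1<1/2$ and $s<k$. Moreover, every set of at most $k$ received items with deadlines at least $a$ has value less than $1$.*

*(ii) Suppose an item $e$ now arrives. If $d_e<a$, then $X$ still serves $a$ with rank $j$. Otherwise PairSieve$(X,e)$ does.*

### B. Bridge: Serving an Interval of Times

Keeping one state per future time would cost a factor $L$. The next theorem lets us avoid this. Set

$$T=\lceil\delta^{-4/\epsilon}\rceil,\qquad M=\lceil 2T/\delta\rceil,\qquad N=M\lceil1/\delta\rceil+1.$$

All three are at most $(H/\epsilon)^{O(1/\epsilon)}$.

**Theorem 2.** *Let $X_1,\dots,X_N$ serve times $a_1<\dots<a_N$, respectively, with rank $j<H$. A deterministic procedure, Bridge, finds an index $m<N$ and a state that serves every time in $[a_m,a_{m+1}]$ with rank $j+1$. It uses $K$ oracle calls and $kK$ further time and space. If the new state is running, its counter equals the counter of a running input state.*

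Bridge selects $M$ states with similar counters. It averages the certificates to the left of one position and the solutions to its right. The weight at distance $r$ decays like $r^{-1-\epsilon/4}$. Each average is then thinned to $R$ sets.

## IV. BridgeTree: Improving Efficiency Using Bridges

### A. Basic Idea

We arrange future query times in a binary tree. Whenever $N$ intervals on one level remain unresolved, Theorem 2 resolves one of them with a single state. Hence fewer than $N$ intervals per level need to be subdivided. Rank grows by one per level, so it never exceeds the height of the tree, however often the tree changes.

### B. Algorithm Description

Let $H=\max\{1,\lceil\log_2L\rceil\}$, and cut time into blocks of length $2^H$. For each guess $v=(1+\epsilon)^i\in[1,k\Delta]$, we keep one tree for the current block and one for the next block.

**Anchors and bridges.** A tree node is an interval $I$ of times. The root is the whole block, and an internal node has its two halves as children. Every node holds a state $A_I$, its *anchor*, for time $\min I$. Every leaf also holds a state $B_I$, its *bridge*, for all of $I$. A new tree is a single leaf whose two states are empty.

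**Algorithm 2: BridgeTree**, updating one tree on the arrival of $e$.

1. Let $\mathcal I$ contain only the root.
2. For $j=0,\dots,H$:
   - (a) Feed $e$ to $A_I$ for every $I\in\mathcal I$ with $\min I\le d_e$.
   - (b) If $j=H$, copy $A_I$ to $B_I$ for every $I\in\mathcal I$, and stop.
   - (c) While $|\mathcal I|\ge N$, apply Bridge to the anchors of the $N$ leftmost nodes $I_1,\dots,I_N$ of $\mathcal I$. If it returns $(m,X)$, delete the descendants of $I_m$, set $B_{I_m}=X$, and remove $I_m$ from $\mathcal I$.
   - (d) Give every leaf $I$ still in $\mathcal I$ two children, whose anchors and bridges are copies of $B_I$.
   - (e) Replace $\mathcal I$ by the set of children of its members.

**Reporting a solution.** At time $t$, inspect for each guess the bridge of the leaf containing $t$. Report the finished bridge with the largest guess, or the empty set if none is finished.

### C. Algorithm Analysis

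**Theorem 3.** *After each update, every tree has at most $2N$ nodes at each depth. An anchor $A_I$ at depth $j$ serves $\min I$ with rank $j$. The bridge of a leaf $I$ at depth $j$ serves every time in $I$ with rank $\min\{j+1,H\}$.*

Together with Theorem 1(i), this gives our main result.

**Theorem 4.** *Problem 2 has a deterministic algorithm whose output has value at least $(1/2-\epsilon)\mathrm{OPT}_t$ at every time $t$. With $K=(\epsilon^{-1}\log2L)^{O(1/\epsilon)}$, it uses $kK\log(2k\Delta)$ words of memory in total. It makes at most $K\log(2k\Delta)$ oracle calls per item, each on at most $2k$ items.*

### D. Tracking Influential Nodes over TDNs

In a TDN, the reach of a node changes over time. We turn it into fixed items by taking *snapshots*. A snapshot records what a node currently reaches using only edges that last until a given deadline. For each batch, an anchor needs just one snapshot per affected node.

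For $d\ge t$, let $G_t^d$ consist of the edges that have arrived by time $t$ and have deadline at least $d$. Let $\Gamma_t^d(u)$ be the set of nodes reachable from $u$ in $G_t^d$. It is empty if $u$ is not in that graph.

As in [1], costs are expressed through a list $\bar V_t$ of affected nodes. It must contain every $u$ with $\Gamma_t^d(u)\ne\Gamma_{t-1}^d(u)$ for some $d\ge t$. One valid list, found by a single backward search, consists of the endpoints of new edges and the nodes that reach the tail of a new edge. Let $b=|\bar V_t|$, and let $\gamma$ bound the time of one search in $G_t$.

**Theorem 5.** *Problem 1 has a randomized algorithm with the following guarantee. For every fixed edge stream and time $t$, its output has spread at least $(1/2-\epsilon)\mathrm{OPT}_t$ with probability at least $1-1/n$. With $K$ as in Theorem 4, a batch takes $K(b\gamma+k\log n)\log^2n$ time in the worst case. Intermediate results occupy $kK\log^2n$ words.*

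As in [1], the graph and the workspace for searching it are not counted as intermediate results. We store one random label with each node of the graph. Without sampling, the algorithm is deterministic, and both bounds hold with $k\log n$ replaced by $n$.

### E. Unbounded Lifetimes

We can instead split an interval at the deadline of an accepted item. Each step down the tree then accounts for one accepted item, so the depth is at most $k$.

**Theorem 6.** *With no bound on lifetimes, Problem 2 has a deterministic $(1/2-\epsilon)$-approximation. Its memory and its worst-case number of oracle calls per item are both at most $(k/\epsilon)^{O(1/\epsilon)}\log2\Delta$.*

**Remarks.**

- The overhead $K$ is far larger than the factor $\epsilon^{-2}\log^2k$ stated for HistApprox. Our results are theoretical, and we report no experiments.
- We use the inner product (1), so the results do not cover every monotone submodular function.
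- Optimality of $1/2$ refers to Problem 2. With the graph stored, recomputation gives $1-1/e$ for Problem 1.

## V. Related Work

**Streams with Expiration.** The closest works are those of Zhao et al. [1], [2], from which we take the model and the idea of one copy per future time. They note that HistApprox recovers $1/2-\epsilon$ if the skipped edges are fed to it at query time, but their complexity bound does not cover this step. For sliding windows, smooth histograms [8] give $1/4-\epsilon$ [7] and $1/3-\epsilon$ [6] for all monotone submodular functions. Epasto et al. [6] also reach $1/2-\epsilon$, with memory polynomial in the window length. Blank et al. [14] study counting, sampling and clustering under arbitrary expirations.

**Dynamic Maximization.** Fully dynamic algorithms attain $1/2-\epsilon$ with few amortized oracle calls [9], [10]. For general submodular functions, exceeding $1/2$ by a constant requires polynomially many calls per update [11]. Peng [12] studies dynamic influence maximization, and Peng and Rubinstein [13] exploit a known deletion order. These algorithms retain the alive data, which Theorem 4 avoids.

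**Averaging and Compression.** In Hilbert space, the convex hulls of a head and a tail of a long bounded sequence must come close. This phenomenon goes back to James [19] and motivated Bridge. Our weights form the Sibuya distribution, whose sector property is familiar from the theory of Ritt operators [17]. The thinning step is Maurey's empirical method [18]. The pruned dyadic tree resembles the q-digest [16], and the sampling in Theorem 5 follows McGregor and Vu [15]. We prove the versions we need.

## VI. Conclusion

For coverage objectives, arbitrary lifetimes do not lower the best ratio achievable in one pass with memory nearly linear in $k$. It remains $1/2$, and the same method tracks influential nodes in TDNs. We leave open whether the exponent $O(1/\epsilon)$ in the overhead can be replaced by a constant.

## Proof of Theorem 1

Put $\lambda=1-\epsilon$ and $\sigma=\sqrt{\lambda^2+\epsilon^2}\le1$. The integrand of $Q$ is the nonnegative form $q(z,y)=\sigma^2z^2-2\lambda zy+y^2$. Expanding the squares gives

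$$P(z,y)=\sum_{u}\mu(u)\big[q(1,1)-q(1-z(u),\,1-y(u))\big].\tag{2}$$

**Part (i).** We have $Q\ge0$, $j\eta\le\epsilon^2$ and $\|y\|_1<\beta$. So C2 gives

$$(1-2\epsilon)\|z\|_1\le\|y\|_1+\frac\epsilon2<\frac12-\frac{3\epsilon}2\le(1-2\epsilon)\Big(\frac12-\epsilon^2\Big).$$

Thus $\|z\|_1<1/2-\epsilon^2$. By C3, $\theta s<1/2$, which means $s<k$.

Suppose a set $O$ as in the statement had $f(O)\ge1$. Applying C5 to $\varphi=\mathbf 1_{C(O)}/f(O)$ gives the contradiction

$$1=\langle\varphi,z\rangle+\langle\varphi,1-z\rangle\le\|z\|_1+\tfrac12+\epsilon^2<1.$$

**Part (ii).** There is nothing to prove if $d_e<a$ or if $X$ is finished. If Step 3 returns a finished state, that state has at most $s+1\le k$ items, all with deadline at least $a$. So assume the returned state is running.

The quantity tested in Step 1 equals $\langle\mathbf 1_{C(e)},1-z\rangle$. A rejection leaves C1–C4 unchanged. An acceptance sets $z=y=1$ on $C(e)$ and changes nothing elsewhere, which preserves C1 and C4. It moves each affected summand of (2) to its maximum, which preserves C2. It raises $\|z\|_1$ by at least $\theta$, which preserves C3.

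In both cases $z$ does not decrease, and afterwards $\langle\mathbf 1_{C(e)},1-z\rangle\le\theta$. Hence C5 persists for sets $O$ that omit $e$. If $e\in O$, split $\varphi$ into its parts on and off $C(e)$. The first contributes at most $\theta$. The second vanishes outside $C(O\setminus\{e\})$, so it contributes at most $\theta(|O|-1)+j\eta$. ∎

## Proof of Theorem 2

Let $\alpha=\epsilon/4$, and define weights $p_r$ by

$$1-(1-w)^\alpha=\sum_{r\ge1}p_rw^r\qquad(|w|\le1).$$

They are positive and sum to $1$. The tail $\kappa=\sum_{r>T}p_r$ is the coefficient of $w^T$ in $(1-w)^{\alpha-1}$. Therefore

$$\kappa=\prod_{r=1}^T\Big(1-\frac\alpha r\Big)\le T^{-\alpha}\le\delta.$$

**Lemma 1 (averaging).** *Let $z_1,y_1,\dots,z_M,y_M:\Omega\to[0,1]$ have $1$-norm at most $1/2$. For $T<i\le M-T$, put*

$$\bar z_i=\frac1{1-\kappa}\sum_{r=1}^Tp_rz_{i-r},\qquad \bar y_i=\frac1{1-\kappa}\sum_{r=1}^Tp_ry_{i+r}.$$

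*Then $P(\bar z_i,\bar y_i)\ge\frac1M\sum_hP(z_h,y_h)-8\delta$ for some such $i$.*

*Proof.* Read indices modulo $M$, and set $\tilde z_i=\sum_{r\ge1}p_rz_{i-r}$ and $\tilde y_i=\sum_{r\ge1}p_ry_{i+r}$. We first show that this cyclic averaging loses nothing:

$$\sum_{i=1}^MP(\tilde z_i,\tilde y_i)\ge\sum_{i=1}^MP(z_i,y_i).\tag{3}$$

The linear terms have the same sum on both sides, so only $Q$ matters. Expand $z_i=\sum_\omega\omega^i\hat z_\omega$ and $y_i=\sum_\omega\omega^i\hat y_\omega$ over the $M$-th roots of unity. We use the complex inner product that is linear in its first argument. By Parseval's identity,

$$\frac1M\sum_iQ(z_i,y_i)=\sum_\omega\Big(\sigma^2\|\hat z_\omega\|^2+\|\hat y_\omega\|^2-2\lambda\operatorname{Re}\langle\hat z_\omega,\hat y_\omega\rangle\Big).$$

Fix $\omega$ and let $g=1-(1-\omega)^\alpha$, so that $|g|\le1$. Averaging multiplies $\hat z_\omega$ by $\bar g$ and $\hat y_\omega$ by $g$. The term for $\omega$ therefore decreases by

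$$\begin{aligned}&(1-|g|^2)\big(\sigma^2\|\hat z_\omega\|^2+\|\hat y_\omega\|^2\big)-2\lambda\operatorname{Re}\big[(1-\bar g^2)\langle\hat z_\omega,\hat y_\omega\rangle\big]\\&\qquad\ge2\|\hat z_\omega\|\,\|\hat y_\omega\|\,\big(\sigma(1-|g|^2)-\lambda|1-g^2|\big).\end{aligned}\tag{4}$$

Let $\rho$ and $\psi$ be the modulus and argument of $1-g=(1-\omega)^\alpha$, taking $\psi=0$ if $\omega=1$. Since $|1-\omega|\le2$ and $\operatorname{Re}(1-\omega)\ge0$, we have $\rho\le2^{1/32}$ and $|\psi|\le\pi\alpha/2\le\pi/64$. Hence

$$1-|g|^2=\rho(2\cos\psi-\rho)\ge0.9\rho,\qquad 2|\operatorname{Im}g|\le\frac{\pi\epsilon\rho}4\le\epsilon(1-|g|^2).$$

It follows that

$$\lambda^2|1-g^2|^2=\lambda^2(1-|g|^2)^2+4\lambda^2(\operatorname{Im}g)^2\le\sigma^2(1-|g|^2)^2.$$

So (4) is nonnegative, and (3) holds.

It remains to remove the wraparound. Both partial derivatives of $q$ lie in $[-2,2]$ on the unit square. By (2), all $[0,1]$-valued functions satisfy

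$$|P(z,y)-P(z',y')|\le2\|z-z'\|_1+2\|y-y'\|_1.\tag{5}$$

In particular $|P(\tilde z_i,\tilde y_i)|\le2$, because $P(0,0)=0$. The indices outside $(T,M-T]$ form a fraction $2T/M\le\delta$ of all indices. By (3), some $i\in(T,M-T]$ therefore has

$$P(\tilde z_i,\tilde y_i)\ge\frac1M\sum_hP(z_h,y_h)-4\delta.$$

Finally, $\tilde z_i=(1-\kappa)\bar z_i+\kappa z'$, where $z'$ is a convex combination of the $z_h$. Thus $\|\tilde z_i-\bar z_i\|_1\le\kappa\le\delta$, and likewise for $y$. By (5), truncation costs at most another $4\delta$. ∎

**Lemma 2 (thinning).** *Consider a finitely supported distribution on item sets $A$ with $f(A)\le H$, and let $\bar x=\mathbb E\,\mathbf 1_{C(A)}$. Using only the inner products (1), one can deterministically choose $A_1,\dots,A_R$ from its support so that $x=\frac1R\sum_i\mathbf 1_{C(A_i)}$ satisfies*

$$\|x-\bar x\|\le\delta,\qquad \big|\|x\|_1-\|\bar x\|_1\big|\le\delta.$$

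*Proof.* The vector $\xi_A=(\mathbf 1_{C(A)},f(A))$ in $L^2(\mu)\oplus\mathbb R$ has squared norm at most $2H^2$. Its mean is $\bar\xi=(\bar x,\|\bar x\|_1)$. Every vector $w$ satisfies

$$\mathbb E\|w+\xi_A-\bar\xi\|^2\le\|w\|^2+2H^2.$$

For $r=1,\dots,R$, choose $A_r$ to minimize $\|\sum_{i\le r}(\xi_{A_i}-\bar\xi)\|$. Then $\|\frac1R\sum_i\xi_{A_i}-\bar\xi\|^2\le2H^2/R\le\delta^2$, which gives both claims. ∎

**The procedure.** If some $X_i$ with $i\ge2$ is finished, return it with $m=i-1$.

Otherwise $X_2,\dots,X_N$ are running, with counters less than $k$. At least $M$ of them share the value of $\lfloor s/(\delta k)\rfloor$. Select $M$ such states in time order. Their functions $z,y$ have $1$-norm at most $1/2$, by Theorem 1(i) and $\beta<1/2$. Compute the position $i$ that maximizes $P(\bar z_i,\bar y_i)$, and let $m$ be the original index of the $i$-th selected state. Write $\bar z=\bar z_i$ and $\bar y=\bar y_i$. Lemma 1 gives

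$$P(\bar z,\bar y)\ge-j\eta-8\delta.$$

Here $\bar z$ is the mean footprint of a distribution on certificates of states serving times at most $a_m$. Similarly, $\bar y$ comes from solutions of states serving times at least $a_{m+1}$. Each solution has value less than $\beta$. By C4, each certificate has value at most $j+\|y\|_1\le j+1\le H$.

Apply Lemma 2 to both distributions. Return the resulting certificates and solutions, with the largest selected counter $s$. Call the new functions $z$ and $y$.

**Correctness.** Fix $a\in[a_m,a_{m+1}]$. We check Definition 2 with rank $j+1$.

- **C1** holds because all solution items have deadline at least $a_{m+1}$.
- **C2.** Thinning changes the linear part of $P$ by at most $4\epsilon\delta\le\delta$. The seminorm $\sqrt Q$ changes by at most $\|z-\bar z\|+\|y-\bar y\|\le2\delta$. Since $Q(\bar z,\bar y)\le\|\bar z\|^2+\|\bar y\|^2\le1$, the value of $Q$ grows by at most $4\delta+4\delta^2\le5\delta$. Hence $P(z,y)\ge-j\eta-14\delta=-(j+1)\eta$.
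- **C3.** Every selected counter is at least $s-\delta k$. So $\|z\|_1\ge\theta s-\delta/2-j\eta-\delta\ge\theta s-(j+1)\eta$.
- **C4** holds because every certificate has value at most $j+1$.
- **C5** holds at time $a$ with rank $j$ for each state contributing to $\bar z$, since those states serve times at most $a$. By linearity it holds for $\bar z$. Thinning adds at most $\|\varphi\|\,\|z-\bar z\|\le\delta$, because $\|\varphi\|^2\le\|\varphi\|_1\le1$.

All computations use only the inner products among $2MR$ sets. By (1), these take $O(M^2R^2)$ oracle calls. The remaining work is $k\cdot\mathrm{poly}(N,R)$. ∎

## Proof of Theorem 3

The first two trees are created before any item arrives. Every later tree is created $2^H\ge L$ steps before its block begins, so all earlier items expire before that block. Thus the empty states of a new tree serve its block with rank $0$.

Consider an update. When iteration $j$ begins, $\mathcal I$ is the set of all nodes at depth $j$. We claim that their anchors and leaf bridges satisfy the theorem for the stream *before* $e$. For old nodes this holds because their states have not yet been touched. A new node holds copies of its parent's bridge, which has also not been touched. That bridge serves the parent's whole interval with rank $j$, so the claim follows by induction on $j$.

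By Theorem 1(ii), Step (a) makes the anchors correct for the stream including $e$. If $j=H$, the intervals are single times, and Step (b) gives correct bridges. If $j<H$, the intervals in $\mathcal I$ are disjoint, so $I_m\subseteq[\min I_m,\min I_{m+1}]$. By Theorem 2, Step (c) gives $I_m$ a correct bridge of rank $j+1$.

Every leaf of the final tree received its bridge in Step (b) or Step (c) of this update. Fewer than $N$ nodes per depth have children, which proves the size bound. ∎

## Proof of Theorem 4

Assume $\mathrm{OPT}_t>0$, so that $1\le\mathrm{OPT}_t\le k\Delta$. Some guess satisfies $\mathrm{OPT}_t/(1+\epsilon)<v\le\mathrm{OPT}_t$. By Theorem 3, the inspected bridge for this guess serves $t$. By Theorem 1(i), it cannot be running.

The reported set is therefore a finished state for a guess at least $v$. It has at most $k$ items, all alive, and its unscaled value is at least

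$$\beta v\ge(1/2-3\epsilon)\mathrm{OPT}_t.$$

Running the algorithm with $\epsilon/3$ gives the stated ratio.

There are $O(\epsilon^{-1}\log(2k\Delta))$ trees. Each holds $O(NH)$ states of $O(kR)$ words. An update of one tree makes $O(NH)$ calls to PairSieve and Bridge. Since $H=O(\log2L)$, Theorem 2 gives the resource bounds. ∎

## Proof of Theorem 5

**Snapshots.** For every node $u$ and all $t\le d<t+L$, define an item $(u,t,d)$. It arrives at time $t$, has deadline $d$, and has footprint $\Gamma_t^d(u)$. Only a few of these items are ever constructed.

If $t\le t'\le d$, then $G_t^d\subseteq G_{t'}$. So the footprint of an alive snapshot lies within the current reach of its node. Conversely, the footprint of $(u,t,t)$ is exactly the reach of $u$ in $G_t$. We run BridgeTree on the snapshots and report their nodes. Accepted snapshots have nonempty footprints, so the reported nodes lie in $V_t$.

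**Batches.** We process all snapshots of time $t$ in one update. Consider an anchor for time $a$, and let $a'=\max\{a,t\}$. If $a'\ge t+L$, no new snapshot concerns it. Otherwise, in Step (a), we feed it only the items $(u,t,a')$ with $u\in\bar V_t$. Each is computed by one search in $G_t$ that skips edges with deadline below $a'$.

Every new snapshot $(u,t,d)$ with $d\ge a$ has its footprint inside $\Gamma_t^{a'}(u)$. If $u\in\bar V_t$, this set has just been fed. Otherwise it is empty or is the footprint of the earlier item $(u,t-1,a')$. In C5, we may thus drop each skipped item or replace it by one already accounted for. This neither increases $|O|$ nor shrinks $C(O)$.

Hence Step (a) makes the anchor correct for the whole batch. The proof of Theorem 3 needs nothing else from that step, so it applies unchanged.

**Sampling.** Use the guesses $v=(1+\epsilon)^i/2\le n$ with $i\ge0$. Their number is $J=O(\epsilon^{-1}\log n)$. Put

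$$\Lambda=3\epsilon^{-2}\big(k\ln(2n)+\ln(2Jn)\big),\qquad \pi_v=\min\{1,\Lambda/v\}.$$

Give each node an independent uniform label in $[0,1]$. For guess $v$, a node has weight $1/\pi_v$ if its label is at most $\pi_v$, and weight $0$ otherwise. Let $f_t^v$ be the resulting weighted spread.

If $\pi_v=1$, then $f_t^v=f_t$. Otherwise, for a fixed set $S$, the Chernoff bound shows that

$$|f_t^v(S)-f_t(S)|\le\epsilon\max\{f_t(S),v\}\tag{6}$$

fails with probability at most $2e^{-\epsilon^2\Lambda/3}$. There are at most $(2n)^k$ sets of at most $k$ nodes. So, with probability at least $1-1/n$, (6) holds for all of them and all guesses.

Assume this event and $\mathrm{OPT}_t>0$. Some guess lies in $[(1-2\epsilon)\mathrm{OPT}_t,(1-\epsilon)\mathrm{OPT}_t]$. For this guess $v$, an optimal set has weighted spread at least $v$ by (6). Its bridge is therefore finished, by Theorem 1(i). The output $S$ thus has $f_t^{v'}(S)\ge\beta v'$ for some $v'\ge v$. Applying (6) again gives

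$$f_t(S)\ge(\beta-\epsilon)v'\ge(1/2-4\epsilon)\mathrm{OPT}_t.$$

We run the algorithm with $\epsilon/4$.

**Resources.** Store the sampled footprint of each $Z_i$ and $Y_i$ in a balanced search tree, along with the nodes selected in each $Y_i$. A finished state keeps only its selected nodes. No expired edge is ever needed.

After scaling by $v$, a sampled node has weight at least $1/\Lambda$. By C4, every stored footprint has value at most $H+1$, and so has at most $(H+1)\Lambda$ nodes. PairSieve can test for finishing before it enlarges any footprint. A feed then takes $O(R\gamma\log n)$ time, and copying a state or running Bridge takes $K\Lambda\log n$ time. Each of the $2J$ trees performs $O(NHb)$ feeds and $O(NH)$ other state operations per batch. Both bounds follow. ∎

## Proof of Theorem 6

Take $H=k+1$ and the guesses of Theorem 4. For each guess, keep one tree whose root is the interval $[1,\infty]$.

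The children of a node $I$ now partition a proper initial segment of $I$. The rest of $I$ is its *tail*, so the tails of all nodes partition time. Every node has an anchor and a bridge. Initially there is only the root, and both its states are empty. At depth $j$ we maintain three properties:

- The anchor serves $\min I$ with rank $j$.
- The bridge serves every time in the tail with rank $j+1$.
- Each of these states is finished or has counter at least $j$.

**Arrivals.** On the arrival of $e$, feed it to each anchor with $d_e\ge\min I$ and to each bridge with $d_e\ge\max I$.

At most one node has $d_e$ in its tail and $d_e<\max I$. At that node, compute $X=\mathrm{PairSieve}(B_I,e)$ without changing $B_I$. If $X\ne B_I$, add a last child whose interval is the part of the tail up to $d_e$. Its anchor and bridge are copies of $X$.

By Theorem 1(ii), $X$ serves the tail times up to $d_e$, and $B_I$ serves the later ones. A child is created only when a running bridge accepts an item, which increases the counter. So all three properties persist. Running counters are less than $k$, so the depth never exceeds $k$.

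**Compression.** Apply the following rules as long as possible.

1. If a node has at least $2N$ children, group the first $2N$ into consecutive pairs. Apply Bridge to the anchors of the first members, obtaining $(m,X)$. Replace pair $m$ and its descendants by one childless node on the union of the two intervals. It keeps the first member's anchor and has bridge $X$.
2. If $N$ nodes at one depth have children, apply Bridge to their anchors in time order, obtaining $(m,X)$. Delete the descendants of the $m$-th node and give it bridge $X$.

In both rules, the affected interval lies in $[a_m,a_{m+1}]$, and the anchors have rank $j\le k<H$. So Theorem 2 preserves the three properties.

When neither rule applies, the tree has at most $1+2kN^2$ nodes. An arrival adds at most one node, and each rule removes at least one. Thus each tree uses $O(kN^2)$ states and performs $O(kN^2)$ state operations per item. Multiplying by the number of guesses gives the stated bounds.

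At time $t$, inspect for each guess the bridge of the node whose tail contains $t$. The ratio follows exactly as in the proof of Theorem 4. ∎
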